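\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\x}{\mathbf x}
\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\btheta}{\boldsymbol\theta}
\newcommand{\bgamma}{\boldsymbol\gamma}
\newcommand{\bdelta}{\boldsymbol\delta}
\newcommand{\bpsi}{\boldsymbol\psi}
\newcommand{\bSigma}{\boldsymbol\Sigma}
\newcommand{\rev}{\operatorname{rev}}
\newcommand{\cost}{\operatorname{cost}}
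\newcommand{\pass}{\operatorname{pass}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Reg}{\operatorname{Regret}}

\title{SPOT: Dynamic Pricing with Costly Verification\\ and Strategic Buyers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller who personalizes prices can take a buyer's features on trust or pay to verify them. We study this choice when feature $i$ costs $\kappa_i$ to verify, valuations are linear in high-dimensional features with unknown coefficients $\bbeta$ and an unknown noise distribution, and buyers best respond to the pricing rule actually in force. Manipulation costs are unknown and may differ arbitrarily across buyers, and lying cannot be fined. We show that the optimal loss per buyer, against an oracle that sees all true features for free, is within constant factors of
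\[
\Psi(\bbeta)=\inf_{\epsilon>0}\Big\{\epsilon^2+\sum_i\min\big(\beta_i^2,\ \kappa_i|\beta_i|/\epsilon,\ \kappa_i\big)\Big\}.
\]
The three terms in the minimum correspond to ignoring a feature, spot-checking it, and always verifying it. The lower bound holds for every coefficient vector, every vector of verification costs, and every adaptive mechanism, provided that features have idiosyncratic variation, move the optimal price, and are cheap enough to fake. Our Spot-checked Pricing with Optimal Thresholding (SPOT) policy has regret $O(T\Psi(\bbeta))$ plus a sublinear learning term whose exponent in $T$ is optimal even for honest buyers. With $s$ relevant features, $O(\sqrt s)$ unannounced checks per buyer recover any fixed fraction of the gain from personalization, whereas an announced set of verified features may need $\Omega(s)$ members. For many weak features and a cap on the number of checks, we also find an asymptotically optimal mechanism with its exact constant.
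\end{abstract}

\section{Introduction}

Personalized prices in lending and insurance are computed from long lists of buyer features, many of which the buyer supplies herself. An applicant for automobile insurance, for example, states her mileage, her parking arrangements, and her driving history, and she knows which answers lower the premium. The insurer can check most of these statements against outside records, but each check costs money. It must therefore decide which features to use, which to check, and how often, while it is still learning how they affect willingness to pay.

\citet{Zou2026} brought the source of a feature into contextual dynamic pricing. Their SALE policy takes as given a public division into verified and reportable features. As in \citet{Liu2025}, all buyers share one quadratic manipulation cost, and they choose reports by responding to the oracle pricing function, which is not the rule that the seller then applies. The seller can thus learn the common distortion and undo it. \citet{Zou2026} leave two problems that go to the basis of this approach. One is to let the seller choose what to verify, at a cost, jointly with its price experiments. The other is to let manipulation costs vary across buyers and over time, so that there is no common distortion to undo.

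We solve these two problems together, up to constant factors, for buyers who know the seller's actual rule and maximize their surplus. It turns out that the set of verified features should in general be neither fixed nor public. The seller should ask for all useful features, price on the report, and check feature $i$ with probability $\min\{1,|\beta_i|/\epsilon\}$. Some buyers then lie, and some of them go undetected. The sales lost on detected liars and the sales gained from undetected ones cancel to first order, whatever the manipulation costs are, and only $O(\epsilon^2)$ revenue is lost.

\subsection{Main Contributions}

We make three contributions. First, we characterize the price of verification instance by instance. Theorem~\ref{thm:lower} shows that a mechanism losing $O(\epsilon^2)$ revenue must check feature $i$ with probability $\Omega(\min\{1,|\beta_i|/\epsilon\})$, except on a set of features whose coefficients have Euclidean norm at most $\epsilon$. Corollary~\ref{cor:static} shows that these frequencies are also sufficient. Adding the cost of the checks gives the formula $\Psi$ in the abstract. The constants do not depend on the dimension, the coefficients, or the verification costs. The lower bound allows adaptive checks, randomized prices, and further communication with the buyer. It also shows that announcing the verified set can be worse by an unbounded factor.

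Second, we attain this loss without knowing the coefficients, the noise distribution, or anything about manipulation costs, and without repeat buyers. If the $m$th derivative of the noise cdf is Lipschitz and the valuation parameter is $s_0$-sparse, SPOT has regret
\[
O\big(T\Psi(\bbeta_0)\big)+\widetilde O\big(\sqrt{s_0T}+T^{\frac{2m+1}{4m+1}}\big)
\]
(Theorem~\ref{thm:upper}). The first term has no logarithmic factor, and the last exponent cannot be improved (Proposition~\ref{prop:exponent}). The difficulty is that a buyer's decision to lie depends on her valuation noise, so a regression of purchases on reports is biased. SPOT updates its prices only from the reports of buyers who purchase, and we show that these are accurate to second order.

Third, we determine the exact constant when there are many weak features and at most $k$ checks per buyer (Theorem~\ref{thm:exact}). It is asymptotically optimal, among all mechanisms, to post the oracle price for the report and to check each feature in proportion to the discount claimed on it.

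\subsection{Related Work}

\paragraph{Pricing with Strategic Buyers.}
The closest papers are \citet{Zou2026} and \citet{Liu2025}, from which we take the valuation model, the oracle benchmark, and the use of report-independent exploration to obtain truthful data. SALE has regret $\widetilde O(T^{(2m+3)/(4m+1)})$ when the manipulation cost is known or can be learned from repeat buyers. Our buyers behave differently, so the two bounds are not directly comparable; see Remark~\ref{rem:model}. \citet{Chen2024} study offline pricing for buyers who best respond within a feasible set of reports. In none of these papers does the seller choose what to verify.

\paragraph{Pricing with an Unknown Noise Distribution.}
For honest buyers, \citet{Javanmard2019} treat sparse valuations, and \citet{FanGuoYu2024} estimate the coefficients under an unknown noise distribution by least squares with uniform prices. \citet{FanHan2026} learn the oracle price map directly and obtain the minimax exponent, which is $(2m+1)/(4m+1)$ in our notation. We borrow the idea of learning the price map, and Proposition~\ref{prop:exponent} is their lower bound adapted to our assumptions. \citet{Chai2026} obtain faster rates under additional feature diversity. Our update combines the one-point gradient estimate of \citet{Flaxman2005} with an online Newton step in the manner of \citet{Hazan2007}.

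\paragraph{Verification and Audits.}
Costly verification in mechanism design goes back to \citet{Townsend1979}; see also \citet{BenPorath2014}. \citet{Glazer2004} and \citet{Carroll2019} let a receiver check one of several dimensions at random. In the latter paper the sender's payoff is a known function of the induced belief, and one check can suffice for full information. Our buyer also has an unverifiable valuation, and she has almost nothing to lose from a failed check when it is close to the price. This is the source of the term $\epsilon^2$. \citet{Sher2015} and \citet{Ball2025} derive optimal selling mechanisms for a given evidence or testing technology. The latter work also uses an envelope argument with a passing probability that decays with the size of the lie.

Certifying a sum by sampling its terms in proportion to their weights is a known device \citep{Ergun2004,Gouleakis2018,Azar2026}, and \citet{Gouleakis2018} show that independent checks are nearly optimal for certification. Audits have also been studied in strategic classification \citep{Estornell2021,Ebrahimi2026} and in repeated allocation without money \citep{Dai2025}. To our knowledge, the revenue analysis under arbitrary manipulation costs, the matching lower bounds, and the learning guarantee given here are new.

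\subsection{Organization and notation}

Section~\ref{sec:setting} describes the model and Section~\ref{sec:policy} the policy. Section~\ref{sec:regret} states the guarantees, Section~\ref{sec:examples} evaluates them in examples, and Section~\ref{sec:conclusion} concludes. All proofs are in the Supplementary Material.

We write $a_+=\max\{a,0\}$, $\I$ for an indicator, $\Lip(\chi)$ for the Lipschitz constant of a function $\chi$, and $\|\mathbf v\|_{\mathbf M}^2=\mathbf v^\top\mathbf M\mathbf v$. We set $\infty\cdot0=0$. The letters $c$ and $C$ denote positive constants that may change between lines. They depend only on $B$, $\delta_z$, and the constants $W,\lambda_{\min},\lambda_{\max},m,L_F,r,c_f,c_\phi,c_g,\nu$ of Section~\ref{sec:conditions}. In particular they do not depend on $T$, $d$, $s_0$, $\btheta_0$, the verification costs, or the manipulation costs.

\section{Problem Setting}\label{sec:setting}

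A seller offers one product to $T\ge2$ buyers in turn. Buyer $t$ has true features $\x_t^0\in[-1,1]^d$ and valuation
\[
v_t=u_t+z_t,\qquad u_t=\bbeta_0^\top\x_t^0+\alpha_0 .
\]
The parameter $\btheta_0=(\bbeta_0^\top,\alpha_0)^\top$ is unknown. The noises $z_t$ are i.i.d.\ with mean zero and an unknown cdf $F$ supported on $(-\delta_z,\delta_z)$. We assume $u_t\in I_g:=[\delta_z,B-\delta_z]$, so that $0<v_t<B$. At price $p_t$ the purchase outcome is $y_t=\I\{p_t\le v_t\}$. Let
\[
\rev_u(p)=p\{1-F(p-u)\},\qquad g(u)=\arg\max_{p\in[0,B]}\rev_u(p).
\]

The seller can \emph{check} feature $i$ of the current buyer. A check reveals $x^0_{t,i}$ and costs a known amount $\kappa_i\in[0,\infty]$. If $S_t$ is the set of features checked in period $t$, the regret is
\[
\Reg(T)=\E\sum_{t=1}^T\Big\{\rev_{u_t}(g(u_t))-p_ty_t+\sum_{i\in S_t}\kappa_i\Big\}.
\]
We call $\E\{\rev_{u_t}(g(u_t))-p_ty_t\}$ the \emph{revenue loss} in period $t$.

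\subsection{Verification and Feature Manipulation}\label{sec:manipulation}

At the start of period $t$ the seller commits to a public \emph{mechanism}, chosen using its history $\mathcal F_{t-1}$ and possibly at random. The mechanism receives a report $\x_t\in[-1,1]^d$, checks features adaptively and with private randomization, and then posts a price $p_t\in[0,B]$. The buyer may always decline. There are no fines or deposits, so the harshest response to a lie is the price $B$, which amounts to refusing the sale.

Reporting $\x$ costs the buyer $\cost_t(\x)\in[0,\infty]$. We require only that $\cost_t$ be lower semicontinuous and that $\cost_t(\x_t^0)=0$. The buyer knows her features, her valuation, her cost, and the mechanism, and she chooses
\begin{equation}\label{eq:buyer}
\x_t\in\arg\max_{\x}\ \E\big[(v_t-p_t)_+\ \big|\ \text{report }\x\big]-\cost_t(\x).
\end{equation}
We consider mechanisms for which the maximum is attained, as it is for those we construct. Each buyer breaks ties by a fixed measurable rule that depends only on the set of optimal reports and selects the truth whenever the truth is optimal.

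A buyer's \emph{profile} consists of everything about her except $z_t$, including her features, cost function, and tie-breaking rule. Profiles may depend on the past. The noise $z_t$ and the seller's randomization in period $t$ are independent of each other, of the past, and of the current profile.

\begin{remark}\label{rem:model}
The verified and reportable features of \citet{Zou2026} correspond to $\kappa_i=0$ and $\kappa_i=\infty$, and their quadratic cost is one choice of $\cost_t$. Their buyer minimizes $g(\bbeta_0^\top\x+\alpha_0)+\cost_t(\x)$ during exploitation. She therefore does not anticipate the seller's correction, and she pays to manipulate even if she will not buy. The buyer in \eqref{eq:buyer} takes both facts into account.
\end{remark}

\section{SPOT Policy}\label{sec:policy}

SPOT, given in Algorithm~\ref{alg:spot}, has two phases. The exploration phase estimates $\btheta_0$ and decides how each feature will be treated. The exploitation phase prices on spot-checked reports and learns the pricing function from small price perturbations. With $s_0\ge1$ an upper bound on $\|\btheta_0\|_0$ and $\Lambda_T=\log\{(d+1)T\}$, set
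\begin{equation}\label{eq:tuning}
N=\min\big\{T,\ \lceil(s_0T\Lambda_T)^{1/2}\rceil,\ \lceil(T^2\Lambda_T)^{1/3}\rceil\big\},\qquad
n=\lceil c_nT^{1/(4m+1)}\rceil,\qquad h=n^{-m}.
\end{equation}
Here $c_n$, and $c_\lambda$ and $L$ below, are sufficiently large constants. An unknown horizon can be handled by restarting on episodes of doubling length.

\begin{algorithm}[ht]
\caption{SPOT}\label{alg:spot}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $T$, $B$, $\delta_z$; verification costs $(\kappa_i)$; the constants in Assumptions~\ref{ass:bounded}--\ref{ass:virtual}.
\STATE \textbf{Exploration phase:}
\FOR{$t=1,\ldots,N$}
\STATE Announce that nothing is checked and that $p_t\sim\mathrm{Unif}(0,B)$. Observe $\x_t=\x_t^0$ and $y_t$.
\ENDFOR
\STATE Compute $\widetilde\btheta$ by \eqref{eq:lasso}, and $\widehat\epsilon$ and $\widehat\btheta$ by \eqref{eq:threshold}. Choose any $\bgamma_{N+1}\in\mathcal K$ and set $\mathbf V_N=\mathbf I$.
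\STATE \textbf{Exploitation phase:}
\FOR{$t=N+1,\ldots,T$}
\STATE Draw $\xi_t$ uniformly from $\{-h,h\}$ and publish the mechanism $\mathsf M(\widehat\btheta,\widehat\epsilon,G_{\bgamma_t},\xi_t)$.
\STATE Receive $\x_t$, run the checks, post $p_t$, and observe $y_t$.
\STATE Compute $\mathbf V_t$ and $\bgamma_{t+1}$ by \eqref{eq:update}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Spot Checks and the Choice of Features}

For a coefficient $\beta$ and a tolerance $\epsilon>0$, let $\rho(\beta,\epsilon)=\min\{1,|\beta|/\epsilon\}$.

\begin{definition}[Spot-check mechanism]
Let $\btheta=(\bbeta^\top,\alpha)^\top$, $\epsilon>0$, $G:I_g\to\mathbb R$, and $\xi\in\mathbb R$. The \emph{score} $\widehat u(\x)$ of a report is the projection of $\bbeta^\top\x+\alpha$ onto $I_g$. The mechanism $\mathsf M(\btheta,\epsilon,G,\xi)$ checks each feature $i$ independently with probability $\rho(\beta_i,\epsilon)$. It posts $G(\widehat u(\x))+\xi$ if all checked features agree with the report, and $B$ otherwise.
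\end{definition}

Using feature $i$ costs $\kappa_i\rho(\beta_i,\epsilon)$ in checks, and ignoring it costs about $\beta_i^2$ in revenue. This suggests the quantities
\[
\Psi(\bbeta,\epsilon)=\epsilon^2+\sum_{i=1}^d\min\{\beta_i^2,\ \kappa_i\rho(\beta_i,\epsilon)\},\qquad
\Psi(\bbeta)=\inf_{\epsilon>0}\Psi(\bbeta,\epsilon).
\]

Exploration reports are truthful because they do not affect the price. As in \citet{FanGuoYu2024}, the response $By_t$ then has conditional mean $u_t$. Write $\bar\x_t=((\x_t^0)^\top,1)^\top$ and $\lambda=c_\lambda(\Lambda_T/N)^{1/2}$. SPOT computes
\begin{equation}\label{eq:lasso}
\widetilde\btheta\in\arg\min_{\|\btheta\|_1\le W}\ \frac1N\sum_{t\le N}(By_t-\btheta^\top\bar\x_t)^2+\lambda\|\btheta\|_1 .
\end{equation}
It selects the tolerance from the grid $\mathcal E=\{2^{-j}W:0\le j\le\lceil\log_2T\rceil\}$ and drops the features that are not worth checking:
\begin{equation}\label{eq:threshold}
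\widehat\epsilon\in\arg\min_{\epsilon\in\mathcal E}\Psi(\widetilde\bbeta,\epsilon),\qquad
\widehat\beta_i=\widetilde\beta_i\,\I\{\widetilde\beta_i^2>\kappa_i\rho(\widetilde\beta_i,\widehat\epsilon)\},\qquad
\widehat\alpha=\widetilde\alpha .
\end{equation}
A retained feature is always verified if $|\widehat\beta_i|\ge\widehat\epsilon$ and is spot-checked otherwise.

\subsection{Learning the Pricing Function from Purchases}

Let $\bpsi(u)\in\mathbb R^{2n+1}$ list the functions $1$, $\cos(2\pi ju/B)$, and $\sin(2\pi ju/B)$ for $1\le j\le n$, and let $G_{\bgamma}=\bgamma^\top\bpsi$. For the margin $r>0$ in Section~\ref{sec:conditions}, put $J_j=[-\delta_z+jr,\delta_z-jr]$, $j=1,2,3$. The admissible coefficients form the compact convex set
\[
\mathcal K=\big\{\bgamma:\ |G_{\bgamma}|\le L\text{ and }|G_{\bgamma}'|\le L\text{ on }\mathbb R,\quad G_{\bgamma}(u)-u\in J_2\text{ for all }u\in I_g\big\}.
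\]
With $\widehat u_t=\widehat u(\x_t)$, $\bpsi_t=\bpsi(\widehat u_t)$, the slope estimate $Z_t=\xi_tp_ty_t/h^2$, and the step size $\eta=2/(c_fc_\phi)$, the update is
\begin{equation}\label{eq:update}
\mathbf V_t=\mathbf V_{t-1}+y_t\bpsi_t\bpsi_t^\top,\qquad
\bgamma_{t+1}=\arg\min_{\bgamma\in\mathcal K}\big\|\bgamma-\bgamma_t-\eta Z_t\mathbf V_t^{-1}\bpsi_t\big\|_{\mathbf V_t}.
\end{equation}
Nothing changes when $y_t=0$. This matters because a buyer whose valuation is far below her price has no surplus to protect, and her report can be far from the truth.

\section{Regret Analysis}\label{sec:regret}

We state the conditions, analyze a single spot-check mechanism, and bound the regret of SPOT. We then turn to lower bounds for all policies.

\subsection{Regularity Conditions}\label{sec:conditions}

\begin{assumption}\label{ass:bounded}
$\|\btheta_0\|_1\le W$ and $\|\btheta_0\|_0\le s_0$.
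\end{assumption}

\begin{assumption}\label{ass:cov}
For constants $0<\lambda_{\min}\le\lambda_{\max}$, the matrices $\bSigma_t=\E[\bar\x_t\bar\x_t^\top\mid\mathcal F_{t-1}]$ satisfy $\lambda_{\min}\mathbf I\preceq\bSigma_t\preceq\lambda_{\max}\mathbf I$ almost surely.
\end{assumption}

\begin{assumption}\label{ass:noise}
For an integer $m\ge1$, the derivatives $F',\ldots,F^{(m)}$ exist on $(-\delta_z,\delta_z)$ and are bounded by $L_F$ there, and $F^{(m)}$ is $L_F$-Lipschitz there. The density $f=F'$ is positive on $(-\delta_z,\delta_z)$ and at least $c_f>0$ on $J_1$.
\end{assumption}

\begin{assumption}\label{ass:virtual}
The virtual valuation $\phi(z)=z-\{1-F(z)\}/f(z)$ satisfies $\phi'\ge c_\phi>0$ almost everywhere on $(-\delta_z,\delta_z)$, and $g(u)-u\in J_3$ for all $u\in I_g$.
\end{assumption}

After rescaling the features, these conditions follow from Assumptions~1--4 of \citet{Zou2026}; a margin $r$ exists by compactness. We take the constants as known. We do not need their stability condition on $\bSigma_t$, their requirement $m\ge3$, or their condition on optimal reports. The density may jump at $\pm\delta_z$, and $s_0=d+1$ is allowed. The next assumption is not needed for the regret bound of SPOT.

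\begin{assumption}\label{ass:lower}
There are constants $c_g,\nu>0$ such that:
\begin{enumerate}
\item[(i)] $|g(u)-g(u')|\ge c_g|u-u'|$ on $I_g$;
\item[(ii)] given $\mathcal F_{t-1}$ and some latent part of the profile, the coordinates of $\x_t^0$ are independent with variances at least $\nu$;
\item[(iii)] $\cost_t(\x)=\frac12\|\x-\x_t^0\|_{\mathbf A}^2$ for a matrix $\mathbf A\succeq\mathbf 0$ with $\|\mathbf v\|_{\mathbf A}^2\le\frac{c_g}8\sum_i|\beta_{0,i}|v_i^2$ for all $\mathbf v$ supported on $\supp(\bbeta_0)$.
\end{enumerate}
\end{assumption}

Part (i) says that the optimal price responds to the features. Part (ii) allows correlation through segments or common factors, but prevents a few features from determining all the others. Part (iii) says that faking a feature costs at most a fixed fraction of its effect on the price. It includes free manipulation and all sufficiently small positive definite cost matrices.

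\subsection{Spot-Check and Estimation Guarantees}

The first lemma compares the joint law of the sale and the reported score with what an honest buyer would generate.

\begin{lemma}\label{lem:spot}
Let Assumption~\ref{ass:noise} hold. Fix $\btheta$, $\epsilon>0$, and an $L$-Lipschitz function $G$ with $G(u)-u\in J_2$ on $I_g$. Fix a profile with features $\x^0$ and mean valuation $u$, and let $u^\circ=\widehat u(\x^0)$. For a Lipschitz function $\chi$ on $I_g$ and $|\xi|\le r/2$, define, under $\mathsf M(\btheta,\epsilon,G,\xi)$,
\[
Q_\chi(\xi)=\E\big[y\,\chi(\widehat u(\x))\big],\qquad
R_\chi(\xi)=Q_\chi(\xi)-\chi(u^\circ)\{1-F(G(u^\circ)+\xi-u)\}.
\]
Then $Q_\chi$ is $C\|\chi\|_\infty$-Lipschitz. If $|u^\circ-u|\le r/2$, then moreover
\begin{align}
|R_\chi(\xi)|&\le C\epsilon^2\{|\chi(u^\circ)|+\Lip(\chi)\},\label{eq:level}\\
|R_\chi(\xi)-R_\chi(\xi')|&\le C|\xi-\xi'|\{\epsilon|\chi(u^\circ)|+\epsilon^2\Lip(\chi)\}.\label{eq:slope}
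\end{align}
\end{lemma}

Lying can change the outcome for a fraction of buyers of order $\epsilon$, so one might expect an error of order $\epsilon$ in \eqref{eq:level}. However, the purchase probability is the derivative of the buyer's utility with respect to her valuation, and lying adds almost nothing to that utility far from the price on either side. The change in the purchase probability therefore integrates to zero over valuations. Inequality \eqref{eq:slope} keeps the slope estimate $Z_t$ accurate even when $h$ is much smaller than $\epsilon$. For a seller who knows the model, the lemma gives the following.

\begin{corollary}\label{cor:static}
Let Assumptions~\ref{ass:cov}--\ref{ass:virtual} hold, and obtain $\btheta$ from $\btheta_0$ by setting $\beta_i=0$ on a set $I$ of features. For all manipulation costs and all $\epsilon>0$, the revenue loss of $\mathsf M(\btheta,\epsilon,g,0)$ is at most $C(\epsilon^2+\sum_{i\in I}\beta_{0,i}^2)$.
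\end{corollary}

The next lemma shows that the data-driven choice \eqref{eq:threshold} is nearly as good as the best choice of $I$ and $\epsilon$. It needs no support recovery.

\begin{lemma}\label{lem:estimation}
Under Assumptions~\ref{ass:bounded} and~\ref{ass:cov}, if $N<T$, then
\[
\E\Big[\|\widehat\btheta-\btheta_0\|_2^2+\widehat\epsilon^2+\sum_i\kappa_i\rho(\widehat\beta_i,\widehat\epsilon)\Big]\le C\{\Psi(\bbeta_0)+N/T\}.
\]
\end{lemma}

These three results are proved in Appendix~\ref{app:spot}.

\subsection{Regret Guarantees and Matching Lower Bounds}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:bounded}--\ref{ass:virtual}, for all verification costs and all manipulation costs, SPOT satisfies
\[
\Reg(T)\le C\Big[T\Psi(\bbeta_0)+\min\big\{(s_0T\Lambda_T)^{1/2},(T^2\Lambda_T)^{1/3}\big\}+T^{\frac{2m+1}{4m+1}}\log T\Big].
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The linear term is the price of verification and does not come from learning. The next theorem shows that it cannot be reduced on any instance satisfying Assumption~\ref{ass:lower}.

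\begin{theorem}\label{thm:lower}
Let Assumptions~\ref{ass:noise}--\ref{ass:lower} hold. The following statements hold even if the seller knows the whole model and may exchange free messages with the buyer at any time after the report.
\begin{enumerate}
\item[(a)] Consider one buyer with independent features of variance at least $\nu$. Suppose a mechanism has revenue loss $\ell$ and checks feature $i$ with overall probability $\bar\rho_i$. Then $\ell\ge0$, and for every $\epsilon>0$ with $\epsilon^2\ge C\ell$,
\[
\sum_{i\in I}\beta_{0,i}^2\le\epsilon^2,\qquad\text{where }I=\{i:\bar\rho_i<c\,\rho(\beta_{0,i},\epsilon)\}.
\]
\item[(b)] Every policy has $\Reg(T)\ge cT\Psi(\bbeta_0)$.
\item[(c)] Every policy that announces $S_t$ before the report has $\Reg(T)\ge cT\Psi_0(\bbeta_0)$, where $\Psi_0(\bbeta)=\sum_i\min\{\beta_i^2,\kappa_i\}$.
\end{enumerate}
\end{theorem}

Part (a) is the converse of Corollary~\ref{cor:static}. Together they describe, up to constants, all achievable combinations of revenue loss and checking frequencies. Adaptive checks, random prices, menus, and knowledge of the cost matrix thus gain at most a constant factor over independent spot checks. The horizon exponent in Theorem~\ref{thm:upper} is also unavoidable.

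\begin{proposition}\label{prop:exponent}
For each $m\ge1$ there are fixed values of the constants in Assumptions~\ref{ass:bounded}--\ref{ass:virtual} with the following property. For every $T$ and every policy in the protocol of Section~\ref{sec:manipulation}, some instance with $d=1$, free verification, and buyers who cannot lie has $\Reg(T)\ge cT^{(2m+1)/(4m+1)}$.
\end{proposition}

Finally, when there are many weak features and the number of checks is capped, the constant factor can be removed.

\begin{theorem}\label{thm:exact}
Let Assumptions~\ref{ass:noise}, \ref{ass:virtual}, and~\ref{ass:lower}(i) hold with $m\ge2$. Consider one buyer with features uniform on $\{-1,1\}^d$ and free manipulation. Fix $F$, $\alpha_0$, and $\|\bbeta_0\|_1=b>0$ with $[\alpha_0-b,\alpha_0+b]\subseteq I_g$, and let $d$, $\bbeta_0$, and $k$ vary so that $k/\sqrt d\to\infty$ and $k\|\bbeta_0\|_\infty\to0$. The smallest revenue loss of a mechanism that never makes more than $k$ checks, with or without further messages, is
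\[
\{1+o(1)\}\,\frac\Gamma2\Big\{\frac{g'(\alpha_0)\,b}{k}\Big\}^2,\qquad \Gamma=-\rev_{\alpha_0}''(g(\alpha_0)).
\]
It is attained as follows. Orient the features so that the oracle price is nondecreasing in each. Given a report $\x$, check $k$ features drawn independently with probabilities proportional to $|\beta_{0,i}|(1-x_i)$, or none if these weights all vanish. Post $g(\bbeta_0^\top\x+\alpha_0)$ if the checks agree with the report, and $B$ otherwise.
\end{theorem}

For coefficients of equal magnitude, the conditions read $\sqrt d\ll k\ll d$. Theorem~\ref{thm:lower}, Proposition~\ref{prop:exponent}, and Theorem~\ref{thm:exact} are proved in Appendix~\ref{app:lower}.

\section{Examples}\label{sec:examples}

The comparisons below are made under Assumptions~\ref{ass:bounded}--\ref{ass:lower}.

\paragraph{Fixed sources.}
If $\kappa_i=0$ for the verified features and $\kappa_i=\infty$ for the reportable ones, then $\Psi(\bbeta_0)$ is the squared Euclidean norm of the reportable coefficients. Against buyers who respond to the actual rule, ignoring the reportable features is then optimal up to a constant factor.

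\paragraph{A square-root law.}
With independent features, the best single price loses revenue of order $\|\bbeta_0\|_2^2$. This is the gain from personalization. Corollary~\ref{cor:static} with $I=\emptyset$ and $\epsilon=\|\bbeta_0\|_1/k$ uses at most $k$ checks on average and loses at most $Cs_0\|\bbeta_0\|_2^2/k^2$. Hence $O(\sqrt{s_0/\delta})$ checks recover a fraction $1-\delta$ of the gain. For $s_0$ coefficients of equal magnitude and a small fixed $\delta$, Theorem~\ref{thm:lower}(a) shows that $\Omega(\sqrt{s_0})$ checks are necessary, and that an announced set needs $\Omega(s_0)$ members.

\paragraph{A common verification cost.}
Let $\kappa_i=\kappa\le1$. If $s$ coefficients have magnitude $1/s$ and the rest vanish, then
\[
\Psi\asymp\min\{1/s,\ \kappa^{2/3},\ \kappa s\},\qquad \Psi_0=\min\{1/s,\ \kappa s\}.
\]
At $s\asymp\kappa^{-1/2}$ the two losses are of order $\kappa^{2/3}$ and $\kappa^{1/2}$. If instead $|\beta_{0,i}|=i^{-a}$ for a fixed $a>1$ and $d\ge\kappa^{-1/(2a)}$, then $\Psi\asymp\kappa^{2a/(2a+1)}$ and $\Psi_0\asymp\kappa^{(2a-1)/(2a)}$. In both cases $\Psi_0/\Psi\to\infty$ as $\kappa\to0$.

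\section{Conclusion and Discussion}\label{sec:conclusion}

We have determined which features a price-discriminating seller should verify and how often. One tolerance $\epsilon$ sorts the features into those that are ignored, those that are spot-checked, and those that are always verified. The resulting rule needs no model of manipulation costs, and it can be learned with the same horizon exponent as for honest buyers.

Several questions remain. Outside Theorem~\ref{thm:exact}, optimality holds up to a constant factor, and we do not claim sublinear regret against the best mechanism. We also do not claim that the dependence of the learning term on $s_0$ is optimal. When manipulation is known to be much more expensive than Assumption~\ref{ass:lower}(iii) allows, fewer checks may suffice. Finally, noisy checks, nonlinear valuations, and buyers who try to influence later prices lie outside our model.

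\clearpage
\section*{Supplementary Material}
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{EC.\arabic{equation}}
\renewcommand{\theHequation}{EC.\arabic{equation}}

\section{Preliminary Facts}\label{app:prelim}

\paragraph{Revenue curvature.}
Fix $u\in I_g$. For $|p-u|<\delta_z$,
\[
\rev_u'(p)=1-F(p-u)-pf(p-u)=-f(p-u)\{\phi(p-u)+u\},
\]
and this derivative is $C$-Lipschitz. By Assumption~\ref{ass:virtual}, $\phi(g(u)-u)=-u$. With $c_1=c_fc_\phi$ it follows that
\begin{equation}\label{eq:onepoint}
-\rev_u'(p)\{p-g(u)\}\ge c_1\{p-g(u)\}^2,\qquad|\rev_u'(p)|\le C|p-g(u)|\qquad\text{if }p-u\in J_1 .
\end{equation}
On $[0,B]$, the function $\rev_u$ is nondecreasing to the left of $g(u)$ and nonincreasing to the right. Integrating \eqref{eq:onepoint} within distance $r$ of $g(u)$, and using monotonicity and boundedness beyond that distance, gives
\begin{equation}\label{eq:growth}
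c\{p-g(u)\}^2\le\rev_u(g(u))-\rev_u(p)\le C\{p-g(u)\}^2,\qquad p\in[0,B].
\end{equation}

\paragraph{Approximation of the pricing function.}
On $J_1$ the function $\phi$ has $m-1$ bounded derivatives, $\phi^{(m-1)}$ is Lipschitz, and $\phi'\ge c_\phi$. Hence $g(u)=u+\phi^{-1}(-u)$ has the same smoothness on $I_g$, with bounds $C$. Since $I_g$ has length $B-2\delta_z$, the function $g$ extends to a $B$-periodic function with such bounds.

We use two classical facts \citep{DeVore1993}. By Jackson's theorem, a periodic function whose $(m-1)$th derivative is $C$-Lipschitz is within $Cn^{-m}$, uniformly, of a trigonometric polynomial of degree at most $n/2$. The de la Vall\'ee Poussin operator is a convolution of norm at most $3$ that maps into polynomials of degree at most $n$ and fixes those of degree at most $n/2$. Applying it to the extension gives a polynomial $G^*=G_{\bgamma^*}$ with $|G^*|\le C$, $|(G^*)'|\le C$, and
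\begin{equation}\label{eq:approx}
\sup_{u\in I_g}|G^*(u)-g(u)|\le Cn^{-m}=Ch .
\end{equation}
For $L$ and $c_n$ sufficiently large, we therefore have $\bgamma^*\in\mathcal K$, $\Lip(g)\le L$, and $h\le r/2$. In particular, every price $G_{\bgamma}(u)\pm h$ with $\bgamma\in\mathcal K$ and $u\in I_g$ lies in $(0,B)$. By Parseval's identity, $\mathcal K$ has Euclidean diameter at most $C$.

\section{Proofs of Spot-Check and Estimation Guarantees}\label{app:spot}

\subsection{Proof of Lemma~\ref{lem:spot}}

\paragraph{Step 1: the probability of passing.}
A report $\x$ passes the checks with probability
\[
\pass(\x)=\prod_{i:\,x_i\ne x_i^0}\{1-\rho(\beta_i,\epsilon)\}.
\]
Each factor is at most $e^{-|\beta_i|/\epsilon}$, and $|\widehat u(\x)-u^\circ|\le2\sum_{i:x_i\ne x_i^0}|\beta_i|$. Let $\Delta(\x)=G(u^\circ)-G(\widehat u(\x))$ be the discount that the report claims, and let $\tau=2L\epsilon$. Then
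\begin{equation}\label{eq:pass}
\pass(\x)\le e^{-|\widehat u(\x)-u^\circ|/(2\epsilon)}\le e^{-|\Delta(\x)|/\tau}.
\end{equation}

\paragraph{Step 2: the buyer's problem.}
Let $s=v-G(u^\circ)-\xi$ be the surplus from an honest purchase. Since $v<B$, problem \eqref{eq:buyer} is
\[
U(s)=\max_{\x}\big\{\pass(\x)(s+\Delta(\x))_+-\cost(\x)\big\}.
\]
The objective is upper semicontinuous on a compact set, so the maximum is attained. It depends on $(z,\xi)$ only through $s$. The selected report is therefore a function $\x(s)$, which we define for all real $s$. The purchase probability $q(s)=\pass(\x(s))\,\I\{s+\Delta(\x(s))\ge0\}$ is a subgradient of the convex function $U$ at $s$.

The truthful report and \eqref{eq:pass} give
\begin{equation}\label{eq:envelope}
s_+\le U(s)\le\overline U_\tau(s):=\max_{\delta\ge0}e^{-\delta/\tau}(s+\delta)_+
=\begin{cases}\tau e^{s/\tau-1},&s\le\tau,\\ s,&s\ge\tau.\end{cases}
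\end{equation}
Thus $q(s)=1$ for $s>\tau$, while $q(s)\le U(s+\tau)/\tau\le e^{s/\tau}$ for $s\le0$. Put $a(s)=q(s)-\I\{s\ge0\}$ and $K(s)=e^{1-|s|/(2\tau)}$. Almost everywhere, $a$ is the derivative of the Lipschitz function $U(s)-s_+$, which vanishes at $\pm\infty$. Hence
\begin{equation}\label{eq:cancel}
|a(s)|\le K(s),\qquad\int a(s)\,ds=0 .
\end{equation}
If $q(s)>0$, then $q(s)=\pass(\x(s))$, and \eqref{eq:pass} gives $|\widehat u(\x(s))-u^\circ|\le2\epsilon\log\{1/q(s)\}$. The function $q\log(1/q)$ is at most $\sqrt q$ and vanishes at $q=1$. Therefore, for all $s$,
\begin{equation}\label{eq:displacement}
q(s)\,|\widehat u(\x(s))-u^\circ|\le2\epsilon K(s).
\end{equation}

\paragraph{Step 3: averaging over the noise.}
Let $w=G(u^\circ)+\xi-u$, so that $z=w+s$, and extend $f$ by zero outside its support. Then
\[
Q_\chi(\xi)=\int q(s)\chi(\widehat u(\x(s)))f(w+s)\,ds ,
\]
and $\xi$ enters only through $w$. Since $f$ has total variation at most $C$, the function $Q_\chi$ is $C\|\chi\|_\infty$-Lipschitz. Subtracting the honest term gives
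\begin{equation}\label{eq:R}
R_\chi(\xi)=\chi(u^\circ)\int a(s)f(w+s)\,ds+\int D(s)f(w+s)\,ds,
\end{equation}
where $D(s)=q(s)\{\chi(\widehat u(\x(s)))-\chi(u^\circ)\}$. By \eqref{eq:displacement}, $|D(s)|\le2\epsilon\Lip(\chi)K(s)$.

Now suppose $|u^\circ-u|\le r/2$, so that $w\in J_1$. Then $|f(w+s)-f(w)|\le C|s|$ for all $s$, by Lipschitz continuity if $|s|<r$ and by boundedness otherwise. By \eqref{eq:cancel}, the first integral in \eqref{eq:R} is at most $C\int|s|K(s)\,ds\le C\tau^2$ in absolute value. The second is at most $C\epsilon\tau\Lip(\chi)$. This proves \eqref{eq:level}.

Let $w'\in J_1$ correspond to $\xi'$. We have $|f(w+s)-f(w'+s)|\le C|w-w'|$ unless the segment between $w+s$ and $w'+s$ contains $\delta_z$ or $-\delta_z$. The exceptional values of $s$ have measure at most $2|w-w'|$. They satisfy $|s|\ge r$, so $K(s)\le2e\tau/r$ there. Hence
\[
\int K(s)\,|f(w+s)-f(w'+s)|\,ds\le C\tau|\xi-\xi'| ,
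\]
and \eqref{eq:R} gives \eqref{eq:slope}.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:static}}

Condition on the profile. The expected revenue is $Q_g(0)=\rev_u(g(u^\circ))+R_g(0)$. If $|u^\circ-u|\le r/2$, then \eqref{eq:level}, \eqref{eq:growth}, and $\Lip(g)\le L$ bound the loss by $C\{\epsilon^2+(u^\circ-u)^2\}$. Otherwise the loss is at most $B\le C(u^\circ-u)^2$. Since $u\in I_g$, projection onto $I_g$ does not increase the error. Assumption~\ref{ass:cov} thus gives $\E(u^\circ-u)^2\le\lambda_{\max}\sum_{i\in I}\beta_{0,i}^2$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:estimation}}

\paragraph{The Lasso error.}
Let $\widehat\bSigma=N^{-1}\sum_{t\le N}\bar\x_t\bar\x_t^\top$, $\overline\bSigma=N^{-1}\sum_{t\le N}\bSigma_t$, and $\mathbf b=N^{-1}\sum_{t\le N}(By_t-u_t)\bar\x_t$. The entries of $\mathbf b$ and of $\widehat\bSigma-\overline\bSigma$ are averages of bounded martingale differences. For $c_\lambda$ sufficiently large, the Azuma--Hoeffding inequality and a union bound give
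\[
2\|\mathbf b\|_\infty+2W\max_{j,l}|(\widehat\bSigma-\overline\bSigma)_{jl}|\le\lambda
\]
with probability at least $1-1/T$. Let $\bdelta=\widetilde\btheta-\btheta_0$ and $S_0=\supp(\btheta_0)$. Optimality in \eqref{eq:lasso} gives
\[
\bdelta^\top\widehat\bSigma\bdelta\le2\mathbf b^\top\bdelta+\lambda(\|\bdelta_{S_0}\|_1-\|\bdelta_{S_0^c}\|_1).
\]
Following \citet{Zou2026}, we use $\|\bdelta\|_1\le2W$ to absorb the error in the Gram matrix. On the event above,
\[
\lambda_{\min}\|\bdelta\|_2^2\le\bdelta^\top\overline\bSigma\bdelta\le2\lambda\|\bdelta_{S_0}\|_1\le2\lambda\min\{\sqrt{s_0}\|\bdelta\|_2,\ 2W\}.
\]
Thus $\|\bdelta\|_2^2\le C\min\{s_0\Lambda_T/N,(\Lambda_T/N)^{1/2}\}$. Since $N<T$, \eqref{eq:tuning} shows that this is at most $CN/T$. Off the event, $\|\bdelta\|_2\le2W$. Therefore $\E\|\bdelta\|_2^2\le CN/T$.

\paragraph{Thresholding.}
By \eqref{eq:threshold},
\[
\widehat\epsilon^2+\|\widehat\btheta-\widetilde\btheta\|_2^2+\sum_i\kappa_i\rho(\widehat\beta_i,\widehat\epsilon)=\Psi(\widetilde\bbeta,\widehat\epsilon).
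\]
Because $\|\widetilde\bbeta\|_2\le W$, the infimum defining $\Psi(\widetilde\bbeta)$ can be restricted to $\epsilon\le W$. Rounding $\epsilon$ up to the grid then gives $\Psi(\widetilde\bbeta,\widehat\epsilon)\le4\Psi(\widetilde\bbeta)+W^2/T^2$.

For fixed $\epsilon$, write $\psi_i(\beta)=\min\{\beta^2,\kappa_i\rho(\beta,\epsilon)\}$. If $|\widetilde\beta_i|\le2|\beta_{0,i}|$, then $\psi_i(\widetilde\beta_i)\le4\psi_i(\beta_{0,i})$. Otherwise $\psi_i(\widetilde\beta_i)\le\widetilde\beta_i^2\le4\delta_i^2$. Hence $\Psi(\widetilde\bbeta)\le4\Psi(\bbeta_0)+4\|\bdelta\|_2^2$. The lemma follows from these bounds and $\|\widehat\btheta-\btheta_0\|_2^2\le2\|\widehat\btheta-\widetilde\btheta\|_2^2+2\|\bdelta\|_2^2$.\hfill$\square$

\section{Proof of the Regret Guarantee}\label{app:upper}

We prove Theorem~\ref{thm:upper}. Exploration costs at most $BN$, so assume $N<T$. For $t>N$, write $G_t=G_{\bgamma_t}$, $H_t=G_t-G^*$, and $u_t^\circ=\widehat u(\x_t^0)$, and define $E_t\ge0$ by
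\[
E_t^2=(u_t^\circ-u_t)^2+h^2+\widehat\epsilon^2 .
\]
The functions $G_t$, $H_t$, $G_tH_t$, and $H_t^2$ are bounded by $C$ and are $C$-Lipschitz.

\paragraph{Step 1: a pathwise inequality.}
Projection onto $\mathcal K$ does not increase the $\mathbf V_t$-distance to $\bgamma^*$. Hence
\[
\|\bgamma_{t+1}-\bgamma^*\|_{\mathbf V_t}^2\le\|\bgamma_t-\bgamma^*\|_{\mathbf V_{t-1}}^2-X_t+\eta^2Z_t^2\,\bpsi_t^\top\mathbf V_t^{-1}\bpsi_t,
\]
where
\[
X_t=-2\eta Z_tH_t(\widehat u_t)-y_tH_t(\widehat u_t)^2 .
\]
We have $Z_t^2\le B^2y_t/h^2$ and
\[
y_t\bpsi_t^\top\mathbf V_t^{-1}\bpsi_t=1-\frac{\det\mathbf V_{t-1}}{\det\mathbf V_t}\le\log\frac{\det\mathbf V_t}{\det\mathbf V_{t-1}} .
\]
Since $\|\bpsi_t\|_2^2=n+1$, we also have $\log\det\mathbf V_T\le(2n+1)\log(1+T)$. Summing over $t$ gives
\begin{equation}\label{eq:ons}
\sum_{t>N}X_t\le Cnh^{-2}\log T .
\end{equation}

\paragraph{Step 2: the conditional mean of $X_t$.}
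Let $\E_t$ denote expectation given $\mathcal F_{t-1}$ and the profile of buyer $t$. Put $H=H_t(u_t^\circ)$ and $p^\circ=G_t(u_t^\circ)$. We claim that
\begin{equation}\label{eq:drift}
\E_tX_t\ge H^2-CE_t^2 .
\end{equation}
In the notation of Lemma~\ref{lem:spot}, averaging over $\xi_t=\pm h$ gives
\begin{equation}\label{eq:gradient}
\E_t[Z_tH_t(\widehat u_t)]=\frac{Q_{G_tH_t}(h)-Q_{G_tH_t}(-h)}{2h}+\frac{Q_{H_t}(h)+Q_{H_t}(-h)}2 .
\end{equation}
By the first assertion of that lemma, the right-hand side is bounded by $C$ in absolute value. This proves \eqref{eq:drift} when $|u_t^\circ-u_t|>r/2$, because then $E_t^2>r^2/4$.

Suppose now that $|u_t^\circ-u_t|\le r/2$. Split each $Q_\chi$ in \eqref{eq:gradient} into its honest part and $R_\chi$. The honest parts add up to
\[
H\,\frac{\rev_{u_t}(p^\circ+h)-\rev_{u_t}(p^\circ-h)}{2h}=H\rev_{u_t}'(p^\circ)+O(h|H|).
\]
By \eqref{eq:level} and \eqref{eq:slope}, the remainders contribute at most $C(\widehat\epsilon|H|+\widehat\epsilon^2)$ in absolute value. By \eqref{eq:approx} and $\Lip(g)\le L$,
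\begin{equation}\label{eq:priceerror}
|p^\circ-g(u_t)-H|=|G^*(u_t^\circ)-g(u_t)|\le CE_t .
\end{equation}
Since $p^\circ-u_t\in J_1$, these bounds and \eqref{eq:onepoint} yield
\[
-\E_t[Z_tH_t(\widehat u_t)]\ge c_1H^2-C|H|E_t-CE_t^2\ge\tfrac12c_1H^2-CE_t^2 .
\]
Applying \eqref{eq:level} to $\chi=H_t^2$ gives $\E_t[y_tH_t(\widehat u_t)^2]\le H^2+C\widehat\epsilon^2$. As $\eta=2/c_1$, inequality \eqref{eq:drift} follows.

\paragraph{Step 3: the regret.}
Given $\xi_t=\xi$, the conditional expected revenue is $\rev_{u_t}(p^\circ+\xi)+R_{G_t}(\xi)+\xi R_1(\xi)$. If $|u_t^\circ-u_t|\le r/2$, then \eqref{eq:level}, \eqref{eq:growth}, and \eqref{eq:priceerror} show that the conditional revenue loss is at most $C(H^2+E_t^2)$. Otherwise it is at most $B\le CE_t^2$. By \eqref{eq:drift} and \eqref{eq:ons}, the total revenue loss after exploration is therefore at most
\[
Cnh^{-2}\log T+C\sum_{t>N}\E E_t^2 .
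\]
Assumption~\ref{ass:cov} gives $\E(u_t^\circ-u_t)^2\le\lambda_{\max}\E\|\widehat\btheta-\btheta_0\|_2^2$. The expected verification cost per period is $\E\sum_i\kappa_i\rho(\widehat\beta_i,\widehat\epsilon)$, whatever the buyer reports. Lemma~\ref{lem:estimation} now gives
\[
\Reg(T)\le C\{T\Psi(\bbeta_0)+N+Th^2+nh^{-2}\log T\}.
\]
Substituting \eqref{eq:tuning} completes the proof.\hfill$\square$

\section{Proofs of Lower Bounds and Exact Optimality}\label{app:lower}

In the proofs of Theorems~\ref{thm:lower} and~\ref{thm:exact}, $\x$ denotes the true features, $\beta_i=\beta_{0,i}$, and $p^*(\x)=g(\bbeta_0^\top\x+\alpha_0)$. By Assumption~\ref{ass:lower}(i), the continuous function $g$ is monotone. After changing the signs of some features, which preserves Assumption~\ref{ass:lower}, we may assume that
\begin{equation}\label{eq:monotone}
p^*(\x')-p^*(\x)\ge c_g\sum_i|\beta_i|(x_i'-x_i)
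\end{equation}
whenever $\x'\ge\x$ coordinatewise and both have mean valuations in $I_g$.

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Step 1: effective prices.}
This step is the envelope argument of \citet{Myerson1981}. A strategy of the buyer consists of a report and any later messages. For $v\in\mathbb R$, let $U(\x,v)$ be the supremum of $\E[(v-p)_+-\cost]$ over the strategies of a buyer with true features $\x$. As a function of $v$ it is convex, it vanishes for $v\le0$, and it has slope one for $v\ge B$. Hence
\[
U(\x,v)=\E(v-\Pi_{\x})_+
\]
for a random variable $\Pi_{\x}\in[0,B]$ whose cdf is the right derivative of $U(\x,\cdot)$. We take $\Pi_{\x}$ independent of $z$.

The purchase probability under an optimal strategy is a subgradient of $U(\x,\cdot)$. It therefore equals $\Pp(\Pi_{\x}\le v)$ for almost every $v$. For such $v$, the expected payment is
\[
v\,\Pp(\Pi_{\x}\le v)-U(\x,v)-\E\cost=\E[\Pi_{\x}\I\{\Pi_{\x}\le v\}]-\E\cost .
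\]
Averaging over $z$ and $\x$ gives the identity
\begin{equation}\label{eq:identity}
\ell=\E\big[\rev_u(p^*(\x))-\rev_u(\Pi_{\x})\big]+\E\cost .
\end{equation}
In particular $0\le\ell\le B$. For fixed $\x$, let $\sigma(\x)^2=\E\{\Pi_{\x}-p^*(\x)\}^2$. Then, using \eqref{eq:growth},
\begin{equation}\label{eq:sigma}
\E\sigma(\x)^2\le C\ell,\qquad\E\cost\le\ell,\qquad|U(\x,v)-(v-p^*(\x))_+|\le\sigma(\x).
\end{equation}

\paragraph{Step 2: buyers with high valuations receive nearly the oracle price.}
The event $\{z\ge\delta_z-2r\}$ has probability at least $q_0:=c_fr$, and $v\ge p^*(\x)+r$ on it. Let $\E'$ and $\Pp'$ be conditional on this event. The law of $\x$ is unchanged. Let $(p,S)$ be the price and the checked set under the buyer's optimal strategy. Then
\[
\E'\cost\le\ell/q_0,\qquad\rho_i':=\Pp'(i\in S)\le\bar\rho_i/q_0 .
\]
Fix such a pair $(\x,v)$ and write $p^*=p^*(\x)$. By \eqref{eq:sigma}, $\E(v-p)_+\ge U(\x,v)\ge v-p^*-\sigma(\x)$. A buyer with the same features and valuation $p^*$ could use the same strategy, so $\E(p^*-p)_+\le\sigma(\x)+\E\cost$. The identity
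\[
\min\{(p-p^*)_+,\ v-p^*\}=(v-p^*)+(p^*-p)_+-(v-p)_+
\]
then gives $\E\min\{(p-p^*)_+,r\}\le2\sigma(\x)+\E\cost$. Since $p\le B$ and $\ell\le B$, averaging yields
\begin{equation}\label{eq:high}
\E'(p-p^*(\x))_+\le C\sqrt\ell .
\end{equation}

\paragraph{Step 3: a random lie.}
Let $\mathbf a\ge\mathbf 0$ be supported on $\supp(\bbeta_0)$ and satisfy
\begin{equation}\label{eq:admissible}
\|\mathbf a\|_2\le1,\qquad\sum_ja_j\rho_j'\le\frac\nu{16},\qquad\rho_i'\le\frac\nu{16}\ \text{ whenever }a_i>0 .
\end{equation}
We show that
\begin{equation}\label{eq:dual}
\sum_ia_i|\beta_i|\le C_0\sqrt\ell
\end{equation}
for a constant $C_0$. Draw an independent copy $\x'$ of $\x$, and an independent set $R$ that contains each $i$ independently with probability $a_i$. Define $x_i^+=\max\{x_i,x_i'\}$ for $i\in R$ and $x_i^+=x_i$ otherwise.

The law of $\max\{x_i,x_i'\}$ has a density with values in $[0,2]$ relative to the law of $x_i$. The density of $x_i^+$ therefore has mean one and lies within $a_i$ of one. By independence, the density of $\x^+$ relative to the law of $\x$ has second moment at most $\prod_i(1+a_i^2)\le e$. The Cauchy--Schwarz inequality gives $\E\sigma(\x^+)\le C\sqrt\ell$.

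A buyer with features $\x^+$ and valuation $p^*(\x^+)$ can copy the strategy of the buyer $(\x,v)$. Use the same random choices for both. On the event $\mathcal A=\{S\cap R=\emptyset\}$, every check returns the same value for the two buyers, so they receive the same price. The imitator's manipulation cost is at most $2\cost+\|\x^+-\x\|_{\mathbf A}^2$, where $\cost$ is that of $(\x,v)$. Her utility cannot exceed $U(\x^+,p^*(\x^+))\le\sigma(\x^+)$. Thus
\[
\E\sigma(\x^+)\ge\E'\big[\{p^*(\x^+)-p^*(\x)\}\I(\mathcal A)\big]-\E'(p-p^*(\x))_+-2\E'\cost-\E\|\x^+-\x\|_{\mathbf A}^2 .
\]
With \eqref{eq:monotone} and \eqref{eq:high}, this gives
\begin{equation}\label{eq:imitation}
c_g\sum_i|\beta_i|\,\E'[(x_i^+-x_i)\I(\mathcal A)]-\E\|\x^+-\x\|_{\mathbf A}^2\le C\sqrt\ell .
\end{equation}

Let $\mu_i=\E(x_i'-x_i)_+$. Since $|x_i'-x_i|\le2$, we have $\mu_i\ge\E(x_i'-x_i)^2/4\ge\nu/2$. The sets $R$ and $S$ are independent, so for $a_i>0$,
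\[
\Pp'(\mathcal A^c\mid i\in R)\le\rho_i'+\sum_ja_j\rho_j'\le\nu/8 .
\]
Hence $\E'[(x_i^+-x_i)\I(\mathcal A)]\ge a_i(\mu_i-\nu/4)\ge a_i\mu_i/2$. Assumption~\ref{ass:lower}(iii) and $0\le x_i^+-x_i\le2$ give $\E\|\x^+-\x\|_{\mathbf A}^2\le(c_g/4)\sum_ia_i|\beta_i|\mu_i$. The left-hand side of \eqref{eq:imitation} is therefore at least $(c_g\nu/8)\sum_ia_i|\beta_i|$, which proves \eqref{eq:dual}.

\paragraph{Step 4: proof of (a).}
Take $\epsilon>0$ with $\epsilon\ge2C_0\sqrt\ell$, and define $I$ with the constant $c=q_0\nu/16$. For $i\in I$ we have $\beta_i\ne0$ and $\rho_i'\le(\nu/16)\min\{1,|\beta_i|/\epsilon\}$. Suppose that $D^2:=\sum_{i\in I}\beta_i^2>\epsilon^2$, and set $a_i=\epsilon|\beta_i|\I\{i\in I\}/D^2$. Then $\|\mathbf a\|_2<1$ and $\sum_ia_i\rho_i'\le\nu/16$, so \eqref{eq:admissible} holds. But $\sum_ia_i|\beta_i|=\epsilon>C_0\sqrt\ell$, which contradicts \eqref{eq:dual}.

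\paragraph{Step 5: proofs of (b) and (c).}
Condition on $\mathcal F_{t-1}$, the published mechanism, and the latent variable in Assumption~\ref{ass:lower}(ii). The buyer's problem does not depend on the feature distribution, so (a) applies to the conditional law. For every $\epsilon$ allowed in (a),
\[
\Psi(\bbeta_0)\le\epsilon^2+\sum_{i\in I}\beta_i^2+\sum_{i\notin I}\kappa_i\rho(\beta_i,\epsilon)\le2\epsilon^2+C\sum_i\kappa_i\bar\rho_i .
\]
Letting $\epsilon\downarrow2C_0\sqrt\ell$ shows that the conditional regret $\ell+\sum_i\kappa_i\bar\rho_i$ is at least $c\Psi(\bbeta_0)$. If $S_t$ is announced, then $\bar\rho_i=\I\{i\in S_t\}$, and $I$ contains every $i\notin S_t$ with $\beta_i\ne0$. So $\sum_{i\notin S_t}\beta_i^2\le C\ell$, and the conditional regret is at least $c\Psi_0(\bbeta_0)$. Taking expectations and summing over $t$ proves both claims.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:exponent}}

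As in \citet{FanHan2026}, the features have finite support. Take $B=3$ and $\delta_z=1$, and let every false report have infinite cost. For an integer $M\ge2$, let the feature be i.i.d.\ uniform on the points $x^{(j)}=-1+(2j-1)/M$, $1\le j\le M$, and let $u^{(j)}=3/2+x^{(j)}/4$. Under uniform noise the optimal price at the $j$th point is $p^{(j)}=(1+u^{(j)})/2$. Its residual is $z^{(j)}=p^{(j)}-u^{(j)}=-1/4-x^{(j)}/8$. With $b=1/(8M)$, the intervals $(z^{(j)}-b,z^{(j)}+b)$ are disjoint and lie in $[-3/8,-1/8]$.

Fix a smooth odd function $K$ supported in $(-1,1)$ with $K'(0)=1$. For $\omega\in\{-1,1\}^M$, let
\[
F_\omega(z)=\frac{1+z}2+ab^{m+1}\sum_j\omega_jK\Big(\frac{z-z^{(j)}}b\Big),\qquad|z|<1 .
\]
The perturbation integrates to zero, and its derivatives up to order $m+1$ are $O(a)$. For a small constant $a>0$, each $F_\omega$ is therefore a mean-zero cdf, and Assumptions~\ref{ass:bounded}--\ref{ass:virtual} hold with $r=1/10$ and constants independent of $M$ and $\omega$. The revenue at the $j$th point has derivative $-ab^mp^{(j)}\omega_j$ at $p^{(j)}$. By \eqref{eq:onepoint}, the difference $g_\omega(u^{(j)})-p^{(j)}$ has sign $-\omega_j$ and magnitude between $cb^m$ and $Cb^m$.

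Let $\Reg_\omega$ be the regret under $F_\omega$, and let $j_t$ be the index of buyer $t$. Suppose that $\Reg_\omega\le Tb^{2m}$ for all $\omega$. By \eqref{eq:growth},
\[
\E_\omega\sum_t(p_t-p^{(j_t)})^2\le CTb^{2m}.
\]
Let $\omega^j$ be $\omega$ with its $j$th sign reversed. The purchase probabilities under $\omega$ and $\omega^j$ differ only if $p_t-u_t$ lies in the $j$th interval. They then belong to $[1/4,3/4]$ and differ by at most
\[
Cb^m|p_t-u_t-z^{(j)}|\le Cb^m|p_t-p^{(j_t)}|,
\]
because $z^{(j)}$ is the center nearest to $p_t-u_t$. The chain rule for relative entropy gives
\[
\frac1M\sum_j\mathrm{KL}(\Pp_\omega,\Pp_{\omega^j})\le CTb^{4m+1}.
\]
Choose $M=\lceil C'T^{1/(4m+1)}\rceil$ with $C'$ so large that this is at most $1/8$. By Pinsker's inequality, the total variation distance between $\Pp_\omega$ and $\Pp_{\omega^j}$ is at most $1/4$ on average over $j$ and $\omega$.

The price that the policy would post in period $t$ at the $j$th point depends only on the past and on fresh randomness. Comparing it with $p^{(j)}$ is a test of $\omega_j$, and this test errs with probability at least $3/8$ on average over $j$ and $\omega$. The index $j_t$ is uniform and independent of the past, and by \eqref{eq:growth} an error at $j_t$ costs at least $cb^{2m}$. Hence $\max_\omega\Reg_\omega\ge cTb^{2m}$. The same bound holds trivially if the supposition above fails, and $Tb^{2m}\ge cT^{(2m+1)/(4m+1)}$.\hfill$\square$

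\subsection{Proof of Theorem~\ref{thm:exact}}

Constants may now depend on $b$. Let $\zeta(\x)=\sum_i|\beta_i|x_i$. Then $p^*(\x)=\bar g(\zeta(\x))$ for an increasing function $\bar g$ on $[-b,b]$ with a Lipschitz derivative and $\bar g'(0)=|g'(\alpha_0)|$. Put $\tau=\bar g'(0)b/k$. Note that $\E\zeta(\x)^2=\|\bbeta_0\|_2^2\le b\|\bbeta_0\|_\infty\to0$.

Let $e=\Pi_{\x}-p^*(\x)$, with $\Pi_{\x}$ as in Step~1 of the proof of Theorem~\ref{thm:lower}. Since manipulation is free, \eqref{eq:identity} gives $\ell=\E[\rev_u(p^*)-\rev_u(p^*+e)]$. Since $m\ge2$, Taylor's theorem for $|e|\le r$ and boundedness for $|e|>r$ give
\begin{equation}\label{eq:taylor}
\rev_u(p^*)-\rev_u(p^*+e)=\big\{\Gamma/2+O(|\zeta(\x)|+|e|)\big\}e^2 .
\end{equation}

\paragraph{Upper bound.}
Consider the mechanism in the theorem. Only a report $\widehat\x$ with $\delta:=\zeta(\x)-\zeta(\widehat\x)>0$ obtains a discount. The sampling weights sum to $b-\zeta(\widehat\x)$, and those of the truthfully reported features sum to at most $b-\zeta(\x)$. Hence
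\begin{equation}\label{eq:pass2}
\pass(\widehat\x)\le\exp\Big\{-\frac{k\delta}{b-\zeta(\widehat\x)}\Big\}\le e^{-k\delta/(2b)} .
\end{equation}
Write $U(s)=U(\x,p^*(\x)+s)$. The discount is at most $C\delta$, so \eqref{eq:envelope} holds with $C/k$ in place of $\tau$ for valuations up to $B$. For large $k$ it then holds for all $s$, because $U$ has already reached its maximal slope one below $B$. It follows that, given any $\x$,
\[
\E e=0,\qquad\E|e|^3\le Ck^{-3},\qquad\E e^2=2\int_{-B}^B\{U(s)-s_+\}\,ds .
\]

Fix a small $\iota>0$ and suppose $|\zeta(\x)|\le\iota$. By \eqref{eq:pass2}, a report with $\delta\le\iota$ and discount $\Delta$ passes with probability at most $e^{-\Delta/\tau'}$, where $\tau'=(1+C\iota)\tau$. A report with $\delta>\iota$ yields at most $s_++Be^{-k\iota/(2b)}$. Thus $U(s)\le\overline U_{\tau'}(s)+Be^{-k\iota/(2b)}$. Since $\int\{\overline U_{\tau'}(s)-s_+\}\,ds=\tau'^2/2$, we get $\E e^2\le\tau'^2+o(\tau^2)$ for such $\x$. The remaining $\x$ have probability $o(1)$ and conditional loss $O(\tau^2)$. By \eqref{eq:taylor}, $\limsup\ell/\tau^2\le\Gamma/2+C\iota$. Now let $\iota\downarrow0$.

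\paragraph{Lower bound.}
Take any mechanism with at most $k$ checks. We may assume $\ell\le\Gamma\tau^2$, so that $\E e^2=\E\sigma(\x)^2=O(\tau^2)$. Let $\x^i$ be $\x$ with the $i$th sign reversed. A buyer $(\x^i,v)$ can copy any strategy of $(\x,v)$, and so $U(\x^i,v)\ge\E[(v-p)_+\I\{i\notin S\}]$. Summing over $i$, using $|S|\le k$, and optimizing the strategy gives
\begin{equation}\label{eq:selfbound}
\sum_{i:\,x_i=-1}\{U(\x,v)-U(\x^i,v)\}\le kU(\x,v).
\end{equation}

Fix $K\ge2$ and define
\[
M_{\x}(t)=\int_{t-K\tau}^tU(\x,p^*(\x)+s)\,ds .
\]
The derivative $M_{\x}'$ is $1$-Lipschitz and takes values in $[0,K\tau]$. By \eqref{eq:sigma}, $0\le M_{\x}(\tau)\le K\tau\{\tau+\sigma(\x)\}$. For $x_i=1$, let $\Delta_i=p^*(\x)-p^*(\x^i)$. Integrate \eqref{eq:selfbound} over $v-p^*(\x)\in[\tau-K\tau,\tau]$ and average over $\x$. Since $\x^i$ has the same law as $\x$,
\[
\E\Big[\sum_{i:\,x_i=-1}M_{\x}(\tau)-\sum_{i:\,x_i=1}M_{\x}(\tau-\Delta_i)\Big]\le k\,\E M_{\x}(\tau).
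\]
Using $M_{\x}(\tau-\Delta)\le M_{\x}(\tau)-\Delta M_{\x}'(\tau)+\Delta^2/2$, we obtain
\[
\E\Big[M_{\x}'(\tau)\sum_{i:\,x_i=1}\Delta_i\Big]\le k\,\E M_{\x}(\tau)+\E\Big[M_{\x}(\tau)\sum_ix_i\Big]+\frac12\E\sum_{i:\,x_i=1}\Delta_i^2 .
\]
By the Cauchy--Schwarz inequality, the second term on the right is $O(\sqrt d\,\tau^2)=o(k\tau^2)$. The third is $O(\|\bbeta_0\|_\infty)=o(1/k)=o(k\tau^2)$. On the left,
\[
\sum_{i:\,x_i=1}\Delta_i=\big\{\bar g'(0)+O(|\zeta(\x)|+\|\bbeta_0\|_\infty)\big\}\{b+\zeta(\x)\},
\]
which differs from $k\tau$ by $o(1)$ in $L^1$. As $M_{\x}'\le K\tau$, replacing the sum by $k\tau$ changes the left-hand side by $o(\tau)=o(k\tau^2)$. Dividing by $k$ gives
\begin{equation}\label{eq:certificate}
\E\big[M_{\x}(\tau)-\tau M_{\x}'(\tau)\big]\ge-o(\tau^2).
\end{equation}

Let $j(y)=y_+^2/2-y_+$ and $\Phi(y)=j(1-y)-j(1-y-K)$. Because $U(\x,p^*(\x)+s)=\E[(s-e)_+\mid\x]$, the left-hand side of \eqref{eq:certificate} equals $\tau^2\E\Phi(e/\tau)$. We have $j(1-y)\le(y^2-1)/2$ and $-j(1-y-K)\le\I\{y<1-K\}/2$. Also $\Phi(y)\le\int_{1-K}^1(s-y)_+\,ds\le K(1+|y|)$. Therefore
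\[
1+2\Phi(y)\le\min\big\{(1+(K-1)^{-2})y^2,\ (2K+1)(1+|y|)\big\}.
\]
Let $\mathcal G=\{|e|\le\sqrt\tau,\ |\zeta(\x)|\le\|\bbeta_0\|_2^{1/2}\}$. By Chebyshev's inequality, $\Pp(\mathcal G^c)\to0$. Since $\E e^2=O(\tau^2)$, the Cauchy--Schwarz inequality gives $\E[(1+|e|/\tau)\I(\mathcal G^c)]\to0$. Using the first bound on $\mathcal G$ and the second on $\mathcal G^c$, we deduce from \eqref{eq:certificate} that
\[
\{1+(K-1)^{-2}\}\,\E[e^2\I(\mathcal G)]\ge\{1-o(1)\}\tau^2 .
\]
The left-hand side of \eqref{eq:taylor} is nonnegative, and on $\mathcal G$ it equals $\{\Gamma/2+o(1)\}e^2$. Hence $\liminf\ell/\tau^2\ge(\Gamma/2)/\{1+(K-1)^{-2}\}$. Letting $K\to\infty$ completes the proof.\hfill$\square$

\end{document}
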